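# A Short Convergence Proof for Evolutionary Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary gradient descent (EGD) runs gradient descent on a population and mutates the individuals when their gradients become small. Xue, Qian, Xu and Fei bounded its probability of missing a second-order stationary point by a product over the population. Their argument imports the escape analysis of perturbed gradient descent, and assumes that the population passes through a common sequence of saddle points. In this paper, we give a short proof that needs neither. Escape follows from a one-line inequality for symmetric matrices, and the product follows from one application of Markov's inequality. We keep the original parameters and remove a polynomial factor from the failure probability. Three conventions, on the size of the mutations, their normalization and the population size, must be made explicit. Examples show that the statement is false if any of them is simply dropped.

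## 1 Introduction

On a non-convex function, gradient descent (GD) quickly reaches a point with a small gradient, but it may need exponential time to get past saddle points [Du *et al.*, 2017]. Random perturbations remove this obstacle. Perturbed GD (PGD) finds an $\epsilon$-second-order stationary point in $\tilde O(1/\epsilon^2)$ iterations [Jin *et al.*, 2017]. Xue *et al.* [2021] added a population and a selection rule, and their main theorem gives the resulting algorithm, EGD, a failure probability with one small factor per individual.

Their proof has two layers. The first is an estimate for a single mutation, quoted from Jin *et al.* [2019], who give the simplest derivation of it known to us. That derivation freezes the Hessian at the saddle point and splits the difference of two GD trajectories into a leading term and a sum of propagated errors. An induction over the whole history then keeps the errors below the leading term. Later analyses such as [Zhang and Li, 2021; Dragomir *et al.*, 2026] concern different algorithms. The second layer sorts the saddle points by value and takes it as the worst case that all individuals traverse this list together. This reduction is assumed rather than derived.

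In this paper, we replace both layers.

- **One mutation.** We do not freeze the Hessian. By symmetry, the factor by which a GD step stretches the distance between two trajectories can fall only as much as the Hessian changes. This inequality telescopes, so the error expansion and its induction disappear.
- **The population.** We do not compare individuals or list saddle points. Each individual can escape only a bounded number of times, so in an unsuccessful run every individual fails in most rounds. Markov's inequality finishes the proof.

The complete proof is in Section 4 and quotes no result about PGD or EGD. Section 5 only explains why the conventions in the statement are needed.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(\boldsymbol z,R)$ for the closed ball of radius $R$ about $\boldsymbol z$. The function $f:\mathbb R^d\to\mathbb R$ has a finite infimum $f^*$. The notation $\tilde O$ suppresses constants and polylogarithmic factors.

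**Assumption 1.** *The function $f$ is twice differentiable, $\nabla f$ is $\ell$-Lipschitz, and $\nabla^2f$ is $\rho$-Lipschitz.*

For an accuracy $\epsilon>0$, put $\gamma=\sqrt{\rho\epsilon}$ and $h=\sqrt{\epsilon/\rho}$. Thus $\rho h=\gamma$ and $\gamma h=\epsilon$.

**Definition 1.** *A point $\boldsymbol z$ with $\|\nabla f(\boldsymbol z)\|\le\epsilon$ is an $\epsilon$-second-order stationary point if $\lambda_{\min}(\nabla^2f(\boldsymbol z))\ge-\gamma$. Otherwise we call it a saddle.*

An algorithm *finds* an $\epsilon$-second-order stationary point if one of its iterates is such a point.

### 2.1 Gradient Descent

Assumption 1 gives $f(\boldsymbol x+\boldsymbol\xi)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol\xi\rangle+\ell\|\boldsymbol\xi\|^2/2$. Hence a GD step $\boldsymbol x^+=\boldsymbol x-\eta\nabla f(\boldsymbol x)$ with $\eta=1/\ell$ satisfies

$$f(\boldsymbol x)-f(\boldsymbol x^+)\ge\frac\eta2\|\nabla f(\boldsymbol x)\|^2=\frac{1}{2\eta}\|\boldsymbol x^+-\boldsymbol x\|^2.\tag{1}$$

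### 2.2 Perturbed Gradient Descent

We retain two ideas from the analysis of PGD, and prove both where they are used. One is that a trajectory which makes little progress is short, known as "improve or localize" [Jin *et al.*, 2018; 2019]. The other is to bound the volume of the bad perturbations by comparing two that differ along the direction of most negative curvature [Jin *et al.*, 2017].

Our way of making that comparison also has classical roots. For a fixed symmetric matrix $A$, the ratios $\|A^{t+1}\boldsymbol w\|/\|A^t\boldsymbol w\|$ of the power method are non-decreasing. Eq. (7) below is the version for varying matrices, a discrete form of the logarithmic convexity method [Agmon and Nirenberg, 1967]. Dixit *et al.* [2021] prove a related monotonicity property for the distance from one GD trajectory to a saddle point.

## 3 The EGD Algorithm

EGD [Xue *et al.*, 2021, Algorithms 2 and 3] keeps $N$ individuals, with mutation radii $R_1,\dots,R_N>0$. All individuals first take $L+1$ GD steps. The algorithm then repeats the following *round*.

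1. **Descent.** In each iteration, every individual whose gradient norm exceeds $\epsilon$ takes a GD step, and the others wait. This continues until all are waiting.
2. **Mutation.** Individual $p$, located at $\boldsymbol z$, independently draws $\boldsymbol x_0$ uniformly from $B(\boldsymbol z,R_p)$ and takes $L$ trial GD steps to $\boldsymbol x_L$. If $f(\boldsymbol x_L)<f(\boldsymbol z)-\epsilon'$, it *escapes* and moves to $\boldsymbol x_L$. Otherwise it stays at $\boldsymbol z$. This stage takes $L+1$ iterations.
3. **Selection.** Every individual that did not escape, and whose value is at least the population mean, moves to the position of the best individual.

The original pseudocode also requires more than $L$ iterations between mutations. This accounts for the initial steps and holds automatically afterwards.

Let $\Delta$ be the largest initial value of $f$ in the population minus $f^*$. The parameters and the time scale are

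$$\eta=\frac1\ell,\qquad L=\Big\lceil\frac{\iota}{\eta\gamma}\Big\rceil,\qquad\epsilon'=\frac{\epsilon h}{100\iota^3},\qquad T^*=\frac{400\iota^4\ell\Delta}{\epsilon^2}.\tag{2}$$

Here $\iota=c\log\frac{d\ell\Delta}{\rho\epsilon\delta}$, with $\delta>0$ and $c$ an absolute constant, is understood to be at least $1$. The guarantee is expressed through mutation strengths $r^{(p)}$.

**Theorem 1** (as stated by Xue *et al.* [2021, Theorem 2]). *Under Assumption 1 and Eq. (2), EGD finds an $\epsilon$-second-order stationary point in $\tilde O(\ell\Delta/\epsilon^2)$ iterations, except with probability at most*

$$\delta_{egd}=\frac{T^*}{4L}\prod_{p=1}^N\frac{\ell\sqrt{d\epsilon}}{r^{(p)}\sqrt\rho}\,\frac1{\sqrt\pi\,2^\iota\iota}.$$

This statement has to be read with three conventions.

**(a) Mutation size.** A mutation raises $f$ by at most $\epsilon'$, in the sense that

$$\epsilon R_p+\ell R_p^2/2\le\epsilon'\qquad(p=1,\dots,N).\tag{3}$$

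The estimate that the original proof quotes from Jin *et al.* [2019] relies on this same inequality.

**(b) Normalization.** Either $R_p=\eta r^{(p)}$, as in Jin *et al.* [2019], or $R_p=r^{(p)}$, as in the EGD pseudocode. In the second case $\ell\ge1$.

**(c) Population size.** Inside $\tilde O$, the size $N$ counts as a constant or a polylogarithmic factor. Our bound will be explicit for every $N$.

The reference strength of Xue *et al.* is $r=\epsilon/(400\iota^3)$. In the first normalization, Eq. (3) holds for all $r^{(p)}\le3r$ whenever saddles exist, since then $\gamma<\ell$. In the second, it holds for these strengths once $\epsilon$ is small enough. If there are no saddles, Eq. (3) is not needed.

## 4 Theoretical Analysis

In this section, we prove the following sharper form of Theorem 1.

**Theorem 2.** *Let Assumption 1 and Eqs. (2) and (3) hold, with any $\iota\ge1$, any $N$ and any initial population. Then EGD finds an $\epsilon$-second-order stationary point within $4T^*+2N\ell\Delta/\epsilon^2$ iterations, and after at most $4T^*$ GD and mutation steps per individual, except with probability at most*

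$$\min\Big\{1,\frac{T^*}{4L}\Big\}\prod_{p=1}^Nq_p,\qquad\text{where }\ q_p=\frac{h\sqrt{d/\pi}}{R_p\,2^\iota\iota}.$$

Under (b), $q_p$ is at most the $p$-th factor of $\delta_{egd}$. Under (c), the number of iterations is $\tilde O(\ell\Delta/\epsilon^2)$. So Theorem 2 implies Theorem 1.

*Proof.* Suppose first that no saddle has value at most $f^*+\Delta$. By Eq. (1), an individual reaches a gradient of norm at most $\epsilon$ within its first $2\ell\Delta/\epsilon^2$ GD steps. That point is not a saddle, so EGD succeeds surely.

Otherwise, let $\boldsymbol z$ be such a saddle, and let $\boldsymbol v$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(\boldsymbol z)$. Then $\gamma<\ell$, and Taylor's formula gives

$$f^*\le\frac{f(\boldsymbol z+h\boldsymbol v)+f(\boldsymbol z-h\boldsymbol v)}2\le f(\boldsymbol z)-\frac{\gamma h^2}2+\frac{\rho h^3}6=f(\boldsymbol z)-\frac{\epsilon h}3.$$

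Writing $s=\Delta/\epsilon'$, we therefore have

$$\eta\gamma<1,\qquad L\le\frac{2\iota}{\eta\gamma},\qquad s\ge33,\qquad T^*=\frac{4s\iota}{\eta\gamma}\ge4L.\tag{4}$$

It remains to bound the failure probability by $\prod_pq_p$.

**One mutation.** We claim that at any such saddle $\boldsymbol z$,

$$\Pr[\text{individual }p\text{ does not escape}]\le\tfrac34q_p.\tag{5}$$

Call $\boldsymbol x_0\in B(\boldsymbol z,R_p)$ *stuck* if its GD trajectory has $f(\boldsymbol x_L)\ge f(\boldsymbol z)-\epsilon'$. By Eq. (3), such a trajectory descends by at most $2\epsilon'$. Put $\boldsymbol x_{-1}=\boldsymbol z$. Eq. (1) and the Cauchy–Schwarz inequality bound its length:

$$\sum_{t=0}^{L}\|\boldsymbol x_t-\boldsymbol x_{t-1}\|\le R_p+\sqrt{4\eta L\epsilon'}\le\big(0.01+\sqrt{0.08}\big)\frac h\iota\le S:=\frac{0.3h}\iota.\tag{6}$$

The middle inequality uses $R_p\le\epsilon'/\epsilon$ and Eq. (4).

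Take two distinct stuck points $\boldsymbol x_0,\boldsymbol y_0$ whose difference is parallel to $\boldsymbol v$. For $t\ge-1$, let

$$\boldsymbol w_t=\boldsymbol x_t-\boldsymbol y_t,\qquad A_t=I-\eta\int_0^1\nabla^2f\big(\theta\boldsymbol x_t+(1-\theta)\boldsymbol y_t\big)\,d\theta.$$

The matrices $A_t$ are symmetric, and $\boldsymbol w_{t+1}=A_t\boldsymbol w_t$ for $t\ge0$. Since the Hessian is $\rho$-Lipschitz, Eq. (6) for the two trajectories gives

$$\sum_{t=0}^{L}\|A_t-A_{t-1}\|\le\eta\rho S=0.3\,\eta\gamma/\iota.$$

Let $\boldsymbol u_t=\boldsymbol w_t/\|\boldsymbol w_t\|$ for $t\ge0$, let $\boldsymbol u_{-1}=\boldsymbol u_0=\pm\boldsymbol v$, and define the stretch factors $g_t=\|A_t\boldsymbol u_t\|$. Then $g_{-1}>1+\eta\gamma$, and $A_{t-1}\boldsymbol u_{t-1}=g_{t-1}\boldsymbol u_t$ for $t\ge0$. Symmetry gives the key inequality

$$g_{t-1}=\langle A_{t-1}\boldsymbol u_{t-1},\boldsymbol u_t\rangle=\langle\boldsymbol u_{t-1},A_{t-1}\boldsymbol u_t\rangle\le\|A_{t-1}\boldsymbol u_t\|\le g_t+\|A_t-A_{t-1}\|.\tag{7}$$

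Telescoping yields $g_t\ge1+(1-0.3/\iota)\eta\gamma$ for $0\le t<L$. In particular, $\boldsymbol w_{t+1}$ never vanishes, so the directions are well defined. As $1+a\ge2^a$ on $[0,1]$ and $L\eta\gamma\ge\iota$,

$$2S\ge\|\boldsymbol w_L\|\ge2^{\iota-0.3}\|\boldsymbol w_0\|,\qquad\text{so}\qquad\|\boldsymbol w_0\|\le W:=\frac34\cdot\frac{h}{2^\iota\iota},$$

because $0.6\cdot2^{0.3}<3/4$.

Thus every line parallel to $\boldsymbol v$ meets the closed set of stuck points in a set of length at most $W$. Let $V_d$ be the volume of the $d$-dimensional unit ball. By Fubini's theorem and the standard inequality $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$, the probability of being stuck is at most

$$\frac{W\,V_{d-1}}{R_pV_d}=\frac W{R_p}\cdot\frac{\Gamma(\frac d2+1)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}\le\frac W{R_p}\sqrt{\frac d\pi}=\frac34q_p.$$

This proves Eq. (5).

**The population.** Apart from its trial points, the value of an individual never increases, since neither descent, escape nor selection can raise it. Hence each individual escapes at most $s$ times.

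Run $K=\lceil4s\rceil$ rounds. Let $E_{k,p}$ be the event that in round $k$, individual $p$ is mutated at a saddle and does not escape. Let $F_p$ count the rounds $k\le K$ in which $E_{k,p}$ occurs. If EGD has not succeeded after $K$ rounds, then every mutation took place at a saddle. In that case $F_p\ge K-s\ge3K/4$ for every $p$.

Given the past, the mutations of a round are independent. Applying Eq. (5) conditionally, one round at a time, gives

$$\Pr[E_{k_1,1}\cap\dots\cap E_{k_N,N}]\le\prod_p\tfrac34q_p$$

for any rounds $k_1,\dots,k_N$, distinct or not. The sum of these $K^N$ probabilities is $\mathbb E\prod_pF_p$. By Markov's inequality,

$$\Pr[\text{no success in }K\text{ rounds}]\le\frac{\mathbb E\prod_pF_p}{(3K/4)^N}\le\prod_pq_p.$$

Finally, by Eq. (4), the initial steps and the $K$ mutation stages take

$$(K+1)(L+1)\le5s\cdot\frac{3\iota}{\eta\gamma}=\frac{15}4T^*$$

iterations. By Eq. (1), each individual takes at most $2\ell\Delta/\epsilon^2\le T^*/4$ steps in all descent stages together. Every iteration of a descent stage contains at least one such step. Both step counts follow. $\square$

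Compared with Theorem 1, the failure probability has lost the factor $T^*/(4L)$, which is of order $\iota^3\Delta\sqrt\rho/\epsilon^{3/2}$. The proof has two further consequences.

**Remark 1.**

*(1) Selection enters only through the fact that it never raises an individual's value. The same bound therefore holds for any selection rule with this property, and also with no selection. It does not by itself show a benefit of selection.*

*(2) Eq. (7) tolerates a total Hessian change of order $\gamma$, whereas the induction of Jin et al. [2019] keeps the change of order $\gamma/\iota$. With the larger threshold $\epsilon'=\epsilon h/(100\iota)$, the proof applies with $S=0.3h$ and $q_p=h\sqrt{d/\pi}\,2^{-0.7\iota}/R_p$. It then gives $O((\iota^2+N)\ell\Delta/\epsilon^2)$ iterations, with $\iota^2$ in place of $\iota^4$.*

## 5 Examples

To see that the conventions of Section 3 come from the statement and not from our method, we give a counterexample to Theorem 1 without each one. All three are in dimension two.

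### 5.1 Mutation Size

Let $f(x,y)=\cos x+y^2/4$, with $\ell=\rho=1$ and $\epsilon=1/2$. Start all individuals at the origin, which is a saddle, and give them a common strength $r$.

A GD step halves $y$. If a mutation has $|y|>2^{L+2}$, then all its trial points have $|y|>4$. Their gradient norms exceed $\epsilon$ and their values exceed $f(0,0)$, so nothing is found and the individual stays at the origin. Each mutation behaves this way with probability $1-O(2^L/r)$.

As $r\to\infty$, the success probability within any budget $o(r)$ tends to $0$, yet $\delta_{egd}\to0$. Some upper bound on the radii is therefore necessary.

### 5.2 Normalization

Keep the same instance, with $R_p=r^{(p)}=r$. By continuity, we can fix $r$ so small that Eq. (3) holds and every possible trial point is a saddle of value above $f(0,0)-\epsilon'$. Then EGD never succeeds.

Now multiply $f,\ell,\rho,\epsilon$ by $\lambda>0$. The iterates, the saddles, $\iota$, $L$, $T^*$ and the validity of Eq. (3) are unchanged, while $\delta_{egd}$ is multiplied by $\lambda^N$. Letting $\lambda\to0$ shows that the reading $R_p=r^{(p)}$ cannot be allowed for arbitrarily small $\ell$.

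### 5.3 Population Size

Individuals can take turns making the others wait. Fix a smooth bump $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For large $N$, let

$$a(x)=\sum_{j\in\{1,\dots,N\}\cup\{2N,\dots,4N\}}b(x-jN),\qquad f(x,y)=\epsilon\phi(x)+(1-3a(x))(1-\cos y).$$

Here $\phi'=\frac32a-2$ for $x\le5N^2$, and a fixed smooth cutoff makes $\phi$ constant for $x\ge5N^2+1$. For $\epsilon\le1$, Assumption 1 holds with an absolute constant $\ell=\rho\ge3$.

Fix $\delta$ and $\epsilon=1/(4\rho)$, so that $\gamma=1/2$. Start individual $p$ at $(pN,0)$, with $R_p=\eta r^{(p)}=\eta\epsilon/(400\iota^3)$. As $N\to\infty$, we have $\Delta=\Theta(N^2)$ and $L=\Theta(\log N)$, while $R_p$, $\epsilon'$, $q_p$ and $\delta_{egd}$ tend to $0$.

In the region where $x\le5N^2$ and $|y|$ is below a small constant, differentiation gives three facts.

- A GD step increases $x$ by between $\eta\epsilon/3$ and $1$, and lowers $f$ by at least a positive constant.
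- The gradient norm is at most $\epsilon$ where $a=1$, and exceeds $\epsilon$ where $a\le0.6$. Where $a\ge0.6$, we have $\partial_y^2f<-\gamma$. So the region contains no $\epsilon$-second-order stationary point.
- A GD step multiplies $|y|$ by at most $2$ on a bump, and by at most $1-\eta/2$ elsewhere.

Since $1\ll L\ll N$, the initial steps, and later the trial steps, carry an individual off its bump but not to the next one. Every mutation is an escape, so selection never acts. Each descent stage then brings each individual to its next bump. An individual takes $O(1)$ steps on a bump and $\Omega(N)$ steps between bumps, so $|y|=O(R_p)$, and it stays in the region during the first $N$ rounds.

In round $k\le N$, individual $N+1-k$ crosses the gap between the bumps at $N^2$ and $2N^2$, which takes $\Omega(N^2)$ iterations. Thus EGD surely finds nothing for $\Omega(N^3)=\Omega(N\ell\Delta/\epsilon^2)$ iterations. The term involving $N$ in Theorem 2 is therefore optimal up to a constant.

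## 6 Conclusion

In this paper, we proved the convergence theorem of EGD from two observations. The stretch factor between two GD trajectories falls no faster than the Hessian changes, and an unsuccessful run forces every individual to fail in most rounds. They replace the error induction for PGD and the assumed common sequence of saddle points, and they give a smaller failure probability.

The proof draws no benefit from selection. A natural next question is to identify functions on which selection provably shortens the run.
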